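# Linearly Convergent Lagrangian Decomposition for the Generalized Equilibrium Problem

Claude

*Autonomous unpublished manuscript*

**Résumé**

Pour un problème d'équilibre lisse et fortement monotone soumis à $m$ contraintes coniques convexes couplantes et admettant un multiplicateur, nous construisons une méthode de décomposition à convergence linéaire. Son nombre d'appels aux données est $O((m+\chi)\log(1/\varepsilon))$, où $\chi$ désigne le conditionnement. Les calculs du coordonnateur ne sont pas comptés.

**Abstract**

We give a linearly convergent decomposition method for smooth, strongly monotone equilibrium problems with $m$ convex conic coupling constraints. A Lagrange multiplier must exist, but the constraints need only be continuous, and no error bound or rank condition is imposed. The method uses $O((m+\chi)\log(1/\varepsilon))$ Lagrangian subproblems and evaluations of the data, where $\chi$ is the condition number. Thus the number of constraints is added to the condition number instead of multiplying it. For variational inequalities in high dimension, with $m\ge2$ and $\varepsilon$ small, this order is optimal among deterministic methods. The work of the coordinator, which computes centers of log-concave measures, is not counted.

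**Keywords:** Generalized equilibrium problem, decomposition, cutting planes, linear convergence, oracle complexity.

## 1 Introduction

Pricing the coupling constraints of an equilibrium problem breaks it into small convex programs, and one would like to know how many of these must be solved. Building on the auxiliary problem principle (Cohen and Zhu [3]), Marcotte and Zhu [11, Theorem 6] proved convergence of such a scheme, without a rate. They assume Lipschitz constraints, Slater's condition, and a bifunction $\Phi$ that is strongly monotone with modulus $\beta$, with $\nabla_y\Phi(x,y)$ being $A$-Lipschitz in $x$ and $B$-Lipschitz in $y$.

Later work on constrained variational inequalities gives sublinear rates (Boob et al. [2], Wu et al. [23], Yao et al. [25], Zhao et al. [26]), and linear rates under metric subregularity [26]. Sublinear rates cannot be avoided when the number $m$ of constraints grows with the iteration count (Ouyang and Xu [16]). For optimization and min-max problems with small $m$, one can nest a first-order method inside a cutting-plane method (Gladin et al. [5], Usmanova et al. [22], Xu [24]). The two costs are then multiplied, and at least two logarithms of $1/\varepsilon$ appear. For unconstrained saddle functions, the optimal dependence on the Lipschitz constants was recently found by Podlipnova et al. [17].

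We keep the subproblems of [11] and change the way they are coordinated. Under the hypotheses of [11], and without Lipschitz continuity of the constraints, accuracy $\varepsilon$ is reached with $O(\kappa\log(1/\varepsilon))$ subproblems and evaluations, where

$$\kappa=\sqrt{\Big(m+\frac A\beta\Big)\Big(m+\frac{A+B}\beta\Big)}\ \le\ m+\frac{A+B}{\beta}. \tag{1}$$

The other data enter only inside the logarithm (Theorems 1 and 2). For a merely monotone bifunction on a set contained in a ball of diameter $R$, the count is $O((A+B)R^2/\varepsilon+m\log(1/\varepsilon))$ for a primal-dual gap with bounded prices.

For $m\ge2$, small $\varepsilon$ and unrestricted dimension, we show that no deterministic method improves the order of (1) if $B=O(A+m\beta)$ or $m=O(A/\beta)$ (Theorem 3). This covers all variational inequalities, for which $B=0$. In the remaining range our bounds differ by a factor $O((B/\beta)^{1/4})$, and we do not close this gap.

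Cutting planes for variational inequalities are classical (see Goffin et al. [6]), and several of our ingredients are borrowed:

- the center-of-gravity method of Levin [9] and Newman [15];
- the proximal separating hyperplanes of Solodov and Svaiter [19] and the correction step of Tseng [20], with an accelerated inner solver as in He and Monteiro [7];
- the models and certificates of Lemaréchal et al. [8] and Nemirovski et al. [12];
- the comparison of the mass removed by central cuts with the mass protected by a margin, familiar in learning theory (Gilad-Bachrach et al. [4]).

The new step is Proposition 1. We cut primal and dual variables together, under a measure that is Gaussian in the former and uniform in the latter. Šidák's inequality then removes the primal dimension from the count.

## 2 Basic definitions and properties

Let $X\subseteq R^n$ be closed and convex, let $C\subseteq R^m$ be a closed convex cone, $m\ge1$, and let $C^*=\{p:\langle p,c\rangle\ge0\ \forall c\in C\}$. Let $\Theta:X\to R^m$ be continuous and $C$-convex, so that $\langle p,\Theta(\cdot)\rangle$ is convex for every $p\in C^*$. We assume that $\Gamma=\{y\in X:\Theta(y)\in-C\}$ is nonempty. Problem GE$(\Phi,\Gamma)$ asks for $x^*\in\Gamma$ with $\Phi(x^*,y)\ge0$ for all $y\in\Gamma$.

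Throughout, $\Phi$ is continuous, $\Phi(x,x)=0$, and $\Phi(x,\cdot)$ is convex and differentiable with gradient $G(x,\cdot)$. For known constants $A>0$, $B\ge0$, $\beta\ge0$ and all points of $X$, we assume

$$\Phi(x,y)+\Phi(y,x)\le-\beta\|x-y\|^2, \tag{2}$$

$$\|G(x,y)-G(x',y')\|\le A\|x-x'\|+B\|y-y'\|. \tag{3}$$

The bifunction is **strongly monotone** if $\beta>0$. A variational inequality corresponds to $\Phi(x,y)=\langle F(x),y-x\rangle$.

A pair $(x^*,p^*)\in\Gamma\times C^*$ solves the **generalized equilibrium system** if

$$\text{(GES)}\qquad \langle p^*,\Theta(x^*)\rangle=0,\qquad \Phi(x^*,y)+\langle p^*,\Theta(y)\rangle\ge0\quad\forall y\in X.$$

In that case $x^*$ solves GE$(\Phi,\Gamma)$. The constraint qualification of [11] is

$$\text{(CQ)}\qquad \Theta(X)\cap(-\operatorname{int}C)\ne\emptyset .$$

If $\beta>0$ and (CQ) holds, then (GES) has a solution. Indeed, $F(x)=G(x,x)$ satisfies $\langle F(x),y-x\rangle\le\Phi(x,y)$, so $F$ is strongly monotone as well as continuous. Its variational inequality on $\Gamma$ has a solution $x^*$, and (CQ) provides a multiplier for the minimization of $\langle F(x^*),\cdot\rangle$ over $\Gamma$.

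A **call** is an evaluation of $G$, an evaluation of $\Theta$, or the solution of a subproblem

$$\min_{u\in X}\ K(u)+\langle p,\Theta(u)\rangle, \tag{4}$$

where the method chooses $p\in C^*$ and a strongly convex function $K:R^n\to R$. Our algorithm uses only functions $K(u)=\langle c,u\rangle+\frac t2\|u\|^2$. When $X$ is a product and $\Theta$ is additive, (4) then splits into independent problems, as in [11]. All constants implied by $O(\cdot)$ and $\Omega(\cdot)$ below are absolute.

For $r>0$, let $Q=\{q\in C^*:\|q\|\le r\}$ and define the **gap**

$$\operatorname{Gap}_r(x,p)=\sup_{y\in X,\ q\in Q}\Big\{\Phi(y,x)+\langle q,\Theta(x)\rangle-\langle p,\Theta(y)\rangle+\frac\beta2\|y-x\|^2\Big\}. \tag{5}$$

**Lemma 1** *Let $(x,p)\in X\times C^*$. Then $\Phi(y,x)\le\operatorname{Gap}_r(x,p)$ for all $y\in\Gamma$. If $(x^*,p^*)$ solves (GES) and $\|p^*\|\le r$, then*

$$\frac\beta2\|x-x^*\|^2+(r-\|p^*\|)\operatorname{dist}(\Theta(x),-C)\le\operatorname{Gap}_r(x,p).$$

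**Proof.** For the first claim, take $q=0$ in (5). For the second, take $y=x^*$ and $q=p^*+(r-\|p^*\|)e$, with $e\in C^*$ and $\|e\|\le1$. Use (GES), the inequality $\langle p,\Theta(x^*)\rangle\le0$, and the identity $\max_e\langle e,\Theta(x)\rangle=\operatorname{dist}(\Theta(x),-C)$. □

We denote by vol the Lebesgue measure on the linear span of $C^*$ (the unit mass if $C^*=\{0\}$). A homothety of ratio $\theta\le1$ multiplies vol by at least $\theta^m$.

A **center** of a finite measure is a point such that every closed half-space containing it carries at least one third of the mass. We use two published results.

(i) For a log-concave probability density, every closed half-space containing the centroid has mass at least $1/e$ (Lovász and Vempala [10, Lemma 5.12], extending Grünbaum's theorem). In particular, the centroid is a center.

(ii) For a centered Gaussian vector $(\xi_1,\dots,\xi_T)$ and numbers $b_t\ge0$, one has $\Pr(|\xi_t|\le b_t\ \forall t)\ge\prod_t\Pr(|\xi_t|\le b_t)$ (Šidák [18]).

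## 3 Lagrangian Cuts

Fix $L\ge8A$ and put

$$\ell=\big\lceil2\sqrt{1+B/L}\,\big\rceil,\qquad S_i=\frac{i(i+1)}2,\qquad \omega_i=\frac i{S_\ell},\qquad \eta=\frac{2(B+L)}{S_\ell}\le L .$$

The following procedure takes a point $z\in R^n$, not necessarily in $X$, and a price $p\in C^*$. Its loop is a standard accelerated scheme (Nesterov [14], Tseng [21]).

**PROCEDURE CUT$(z,p)$**

Let $z'$ be the projection of $z$ onto $X$. Set $u_0=w_0=z'$ and

$$f(y)=\Phi(z',y)+\frac L2\|y-z\|^2,\qquad h(y)=\langle p,\Theta(y)\rangle.$$

For $i=1,\dots,\ell$, compute

$$y_i=\frac{S_{i-1}w_{i-1}+iu_{i-1}}{S_i},\qquad u_i=\arg\min_{u\in X}E_i(u),\qquad w_i=\frac{S_{i-1}w_{i-1}+iu_i}{S_i},$$

where

$$E_i(u)=(B+L)\|u-z\|^2+\sum_{j=1}^i j\big[f(y_j)+\langle\nabla f(y_j),u-y_j\rangle+h(u)\big].$$

Return $x=w_\ell$, the value $\Theta(x)$, and

$$v=\eta(z-u_\ell)+\sum_{i=1}^\ell\omega_i\big[L(z-y_i)+G(x,y_i)-G(z',y_i)\big].$$

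The projection and the minimizations are instances of (4), and the values $f(y_j)$ are not needed. The procedure therefore makes $3\ell+2$ calls.

**Lemma 2** *The output of CUT$(z,p)$ satisfies*

$$-\Phi(x,y)+\langle p,\Theta(x)-\Theta(y)\rangle\le\langle v,z-y\rangle-\frac{\|v\|^2}{8L}\qquad\forall y\in X. \tag{6}$$

**Proof.** We first show that $E_i(u_i)\ge S_i(f+h)(w_i)$. This is clear for $i=0$. Let $f_i$ be the linearization of $f$ at $y_i$. The strong convexity of $E_{i-1}$, the induction hypothesis and the convexity of $f$ and $h$ give

$$\begin{aligned}
E_i(u_i)&\ge S_{i-1}(f_i+h)(w_{i-1})+i(f_i+h)(u_i)+(B+L)\|u_i-u_{i-1}\|^2\\
&\ge S_i\Big[(f_i+h)(w_i)+\frac{B+L}2\|w_i-y_i\|^2\Big]\ \ge\ S_i(f+h)(w_i).
\end{aligned}$$

Here we used $u_i-u_{i-1}=(S_i/i)(w_i-y_i)$, $S_i\ge i^2/2$, and the Lipschitz constant $B+L$ of $\nabla f$.

By strong convexity again,

$$E_\ell(y)/S_\ell\ge(f+h)(x)+\frac\eta2\|y-u_\ell\|^2\qquad\forall y\in X.$$

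Put $d=\|x-z\|$, $s^2=\sum_i\omega_i\|y_i-z\|^2$, and

$$H(y)=\sum_i\omega_i\big[\Phi(z',y_i)+\langle G(z',y_i),y-y_i\rangle\big],\qquad v_0=\eta(z-u_\ell)+L\sum_i\omega_i(z-y_i).$$

Expanding the squares turns the last inequality into

$$\Phi(z',x)-H(y)+h(x)-h(y)\le\langle v_0,z-y\rangle-\frac L2(d^2+s^2)-\frac\eta2\|u_\ell-z\|^2. \tag{7}$$

We now replace $z'$ by $x$ in the first argument. Since $\|x-z'\|\le d$, the gradient of $D=\Phi(x,\cdot)-\Phi(z',\cdot)$ has norm at most $Ad$ on $X$. Moreover, $D(x)=-\Phi(z',x)$ and $v-v_0=\sum_i\omega_i\nabla D(y_i)$. The convexity of $\Phi(x,\cdot)$ yields

$$\begin{aligned}
\Phi(x,y)&\ge H(y)+\sum_i\omega_i\big[D(y_i)+\langle\nabla D(y_i),y-y_i\rangle\big]\\
&\ge H(y)-\Phi(z',x)+\langle v-v_0,y-z\rangle-Ad\sum_i\omega_i\big(\|y_i-x\|+\|y_i-z\|\big).
\end{aligned}$$

The term subtracted last is at most $Ad(d+2s)\le\frac L4(d^2+s^2)$. Together with (7), this gives

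$$-\Phi(x,y)+h(x)-h(y)\le\langle v,z-y\rangle-U,\qquad U=\frac L4(d^2+s^2)+\frac\eta2\|u_\ell-z\|^2 .$$

Finally, $\|v\|\le Ls+Ld/8+\eta\|u_\ell-z\|$. By the Cauchy–Schwarz inequality, $\|v\|^2\le(4L+L/16+2\eta)U\le8LU$. □

To the $j$th use of the procedure, with input $(z^j,p^j)$ and output $(x^j,v^j)$, we attach the functions

$$\begin{aligned}
a_j(y,q)&=\langle v^j,z^j-y\rangle+\langle\Theta(x^j),q-p^j\rangle,\\
c_j(y,q)&=a_j(y,q)-\frac{\|v^j\|^2}{8L}-\frac\beta2\|y-x^j\|^2 .
\end{aligned} \tag{8}$$

We call $c_j$ a **cut**. By (2) and (6), for all $y\in X$ and $q\in Q$,

$$c_j(y,q)\ge\Phi(y,x^j)+\langle q,\Theta(x^j)\rangle-\langle p^j,\Theta(y)\rangle+\frac\beta2\|y-x^j\|^2. \tag{9}$$

If $\beta>0$, let $Y=R^n$. If $\beta=0$, we assume that $X$ lies in a known closed ball $Y$ of diameter $R$. A finite nonempty family of cuts defines

$$\psi=\min_jc_j,\qquad \Delta=\max_{Y\times Q}\psi,\qquad P=\{q\in Q:\ \psi(y,q)\ge0\text{ for some }y\in Y\}. \tag{10}$$

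The function $\psi+\frac\beta2\|y\|^2$ is jointly concave, the maximum is attained, and $P$ is compact and convex. Adding cuts can only decrease $\psi$, $\Delta$ and $P$.

For the analysis only, fix $\hat x\in\Gamma$ and let

$$M=-\inf_{x\in X,\ q\in Q}\Big\{\Phi(\hat x,x)+\langle q,\Theta(x)\rangle+\frac\beta2\|x-\hat x\|^2\Big\}\ \ge0.$$

Let $\Delta_0$ be the value of $\Delta$ for the single cut obtained from CUT$(z^0,0)$, where $z^0$ is the starting point.

**Lemma 3** *We have $\Delta_0+M\le b(1+r)^2$ for some finite $b$ independent of $r$. Assume in addition that $\beta>0$, that $\Theta$ is $\tau$-Lipschitz, and that $(x^*,p^*)$ solves (GES) with $\|p^*\|\le r$. Then, for $\hat x=x^*$,*

$$M\le\frac{2r^2\tau^2}\beta+r\|\Theta(x^*)\|,\qquad \Delta_0\le\Big(5+\frac{16L}\beta\Big)\Big(4L\|z^0-x^*\|^2+\frac{r^2\tau^2}{2\beta}\Big). \tag{11}$$

**Proof.** The first cut does not depend on $r$, so $\Delta_0$ grows at most linearly in $r$. Let $b_1$ bound $\|\Theta\|$ on the points of $X$ within distance $1$ of $\hat x$. Convexity along segments issuing from $\hat x$ gives

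$$\langle q,\Theta(x)\rangle\ge-rb_1(1+2\|x-\hat x\|),\qquad \Phi(\hat x,x)\ge-\|G(\hat x,\hat x)\|\,\|x-\hat x\|.$$

The first claim follows, since $\beta>0$ or $X$ is bounded.

Under the additional assumptions, write $e=\|x-x^*\|$. By (GES), the expression defining $M$ is at least

$$\frac\beta2e^2+\langle q-p^*,\Theta(x)\rangle\ge\frac\beta2e^2-2r\tau e-r\|\Theta(x^*)\|.$$

This gives the bound on $M$.

Now let $(x,v)$ be the output of CUT$(z^0,0)$, let $d_0=\|z^0-x^*\|$, and let $E=4Ld_0^2+r^2\tau^2/(2\beta)$. For $q\in Q$ we have $\langle q,\Theta(x)\rangle\le r\tau e$. Inequality (9) at $(x^*,p^*)$ gives

$$\frac{\|v\|^2}{8L}+\beta e^2\le\|v\|d_0+r\tau e,\qquad\text{hence}\qquad \frac{\|v\|^2}{16L}+\frac\beta2e^2\le E.$$

Maximizing the cut over $(y,q)$, we obtain

$$\Delta_0\le\|v\|(d_0+e)+\frac{\|v\|^2}{2\beta}+r\tau e\le\Big(5+\frac{16L}\beta\Big)E.\qquad\square$$

**Lemma 4** *For any finite nonempty family of cuts:*

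(i) *There are convex weights $\lambda_j$ with $\max_{Y\times Q}\sum_j\lambda_jc_j=\Delta$. The pair $(\bar x,\bar p)=\sum_j\lambda_j(x^j,p^j)$ satisfies $\operatorname{Gap}_r(\bar x,\bar p)\le\Delta$.*

(ii) *If $\Delta>0$, then $\operatorname{vol}P\ge(1+M/\Delta)^{-m}\operatorname{vol}Q$.*

(iii) *If $\beta>0$, $(y^\circ,q^\circ)$ maximizes $\psi$ on $Y\times Q$, and $\psi(y,q)\ge0$ with $q\in Q$, then $\|y-y^\circ\|^2\le2\Delta/\beta$.*

**Proof.** (i) The weights exist by the minimax theorem, since the simplex is compact. The right-hand side of (9) is convex in $(x^j,p^j)$, so averaging (9) gives the bound.

(ii) By (9), $\psi(\hat x,q)\ge-M$ for all $q\in Q$. Let $(y^\circ,q^\circ)$ be a maximizer and let $\theta=\Delta/(\Delta+M)$. By concavity, $\psi\ge0$ at $(1-\theta)(y^\circ,q^\circ)+\theta(\hat x,q)$. Hence $P\supseteq(1-\theta)q^\circ+\theta Q$.

(iii) Strong concavity in $y$, along the segment joining the two points, gives

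$$\Delta\ge(1-t)\Delta+\frac\beta2t(1-t)\|y-y^\circ\|^2,\qquad 0<t<1.$$

Cancel $\Delta$, divide by $t$ and let $t\to0$. □

## 4 A Dual-based Decomposition Method

The algorithm works in cycles. Within a cycle it is a center-of-gravity method in the joint variable $(y,q)$.

**PRIMAL-DUAL ALGORITHM** (parameters $r$, $\varepsilon$, $L$)

Start with the cut obtained from CUT$(z^0,0)$, and repeat the following cycle.

**MODEL STEP**

Form $\psi$, $\Delta$ and $P$ from all cuts generated so far. If $\Delta\le\varepsilon$, return the pair of Lemma 4(i). Otherwise, let $(y^\circ,q^\circ)$ maximize $\psi$. If $\beta>0$, set $R^2=2\Delta/\beta$. If $\beta=0$, $R$ remains the diameter of $Y$. Put

$$\sigma^2=\frac\Delta{32L},\qquad N=m+\frac{LR^2}\Delta,\qquad T=\lceil51N\rceil,\qquad Z_0=R^n\times P.$$

Let $\mu$ be the product of the Gaussian law $\mathcal N(y^\circ,\sigma^2I)$ and vol. Perform the next two steps for $t=1,\dots,T$, numbering the new cuts by $t$.

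**DUAL STEP**

Let $(z^t,p^t)\in Z_{t-1}$ be a center of the restriction of $\mu$ to $Z_{t-1}$, for instance its centroid.

**PRIMAL STEP**

Run CUT$(z^t,p^t)$, store the cut, and set $Z_t=Z_{t-1}\cap\{a_t\ge0\}$.

If $a_t$ vanishes identically on $R^n\times\operatorname{span}C^*$, then $\operatorname{Gap}_r(x^t,p^t)\le0$ by (8) and (9), and we return that pair. Otherwise $\{a_t=0\}$ is a hyperplane through the center, so

$$\tfrac13\mu(Z_{t-1})\le\mu(Z_t)\le\tfrac23\mu(Z_{t-1}). \tag{12}$$

Since $\mu(Z_0)=\operatorname{vol}P>0$ by Lemma 4(ii), all steps are well defined.

The model and dual steps use stored data only and make no call. They are, however, much heavier than the projection onto $C^*$ used in [11]. The centroid is an integral in dimension at most $m+T$, because the Gaussian factor orthogonal to the vectors $v^t$ is not cut. We allow the fraction $1/3$ in place of $1/e$ so that approximate centroids, such as those obtained by sampling (Bertsimas and Vempala [1]), are admissible. We do not analyze this arithmetic cost.

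**Proposition 1** *Let $\Delta^+$ and $P^+$ be the values of $\Delta$ and $P$ after a complete cycle. Then*

$$\Delta^+\le\Delta/2\qquad\text{or}\qquad\operatorname{vol}P^+\le e^{-N}\operatorname{vol}P .$$

**Proof.** Suppose that $\Delta^+>\Delta/2$, and let $(y^+,q^+)$ maximize the new model $\psi^+$. Take any $q\in P^+$ and a point $y\in Y$ with $\psi^+(y,q)\ge0$. The midpoint $(\tilde y,\tilde q)$ of $(y,q)$ and $(y^+,q^+)$ satisfies

$$\psi(\tilde y,\tilde q)\ge\psi^+(\tilde y,\tilde q)\ge\Delta/4 .$$

Therefore $\tilde q\in P$. Also $\|\tilde y-y^\circ\|\le R$, by Lemma 4(iii) if $\beta>0$ and by the definition of $Y$ if $\beta=0$. For each new cut, (8) gives

$$a_t(\tilde y,\tilde q)\ge\frac\Delta4+\frac{\|v^t\|^2}{8L}\ge2\sigma\|v^t\| .$$

Consequently, the section of $Z_T$ at $\tilde q$ contains $\tilde y+W$, where

$$W=\{w\in R^n:\ |\langle v^t,w\rangle|\le2\sigma\|v^t\|,\ t=1,\dots,T\}.$$

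Let $\gamma=\mathcal N(0,\sigma^2I)$. The cycle is over, so the $v^t$ are fixed vectors. A standard normal variable lies in $[-2,2]$ with probability greater than $0.95$, and Šidák's inequality gives $\gamma(W)\ge0.95^T$.

Put $g=\tilde y-y^\circ$. Since $W=-W$,

$$\gamma(g+W)=e^{-\|g\|^2/(2\sigma^2)}\int_W\cosh\frac{\langle g,w\rangle}{\sigma^2}\,d\gamma(w)\ \ge\ e^{-16LR^2/\Delta}\,0.95^T .$$

This bounds from below the Gaussian mass of the section of $Z_T$ at every $\tilde q\in\frac12(q^++P^+)$. Integrating over $\tilde q$ and using (12), we obtain

$$2^{-m}\operatorname{vol}P^+\cdot e^{-16LR^2/\Delta}\,0.95^T\le\mu(Z_T)\le(2/3)^T\operatorname{vol}P .$$

Since $\ln(1.5\times0.95)>1/3$ and $T\ge51N$,

$$\frac{\operatorname{vol}P^+}{\operatorname{vol}P}\le\exp\Big(m+\frac{16LR^2}\Delta-\frac T3\Big)\le e^{16N-17N}=e^{-N}.\qquad\square$$

**Theorem 1** *Let the standing assumptions of Section 2 hold, let $r,\varepsilon>0$, and put $\Lambda=\ln\big(2+(\Delta_0+M)/\varepsilon\big)$. In each of the following cases, the algorithm returns $(\bar x,\bar p)\in X\times Q$ with $\operatorname{Gap}_r(\bar x,\bar p)\le\varepsilon$.*

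(i) *If $\beta>0$ and $L=8A+m\beta$, it uses $O((m+A/\beta)\Lambda)$ price vectors and $O(\kappa\Lambda)$ calls, with $\kappa$ given by (1).*

(ii) *If $\beta=0$, $X$ lies in a known ball of diameter $R$, and $L=8(A+B)$, it uses $O\big((A+B)R^2/\varepsilon+m\Lambda\big)$ calls.*

*If moreover (GES) has a solution with $\|p^*\|\le r$, then*

$$\frac\beta2\|\bar x-x^*\|^2+(r-\|p^*\|)\operatorname{dist}(\Theta(\bar x),-C)\le\varepsilon.$$

**Proof.** The guarantees on the output follow from Lemmas 4(i) and 1. It remains to count the cuts, and we may assume $\Delta_0>\varepsilon$. A cycle generates at most $52N$ cuts, and it does so only if $\Delta>\varepsilon$.

Call a cycle *halving* if $\Delta^+\le\Delta/2$, or if it is interrupted by an identically zero $a_t$. The initial values of $\Delta$ in successive halving cycles lie in $(\varepsilon,\Delta_0]$ and decrease by a factor of at least two. There are therefore at most $1+\log_2(\Delta_0/\varepsilon)$ such cycles, and the sum of $1/\Delta$ over them is at most $2/\varepsilon$. The sum of $N$ over the halving cycles is thus

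$$O\big((m+L/\beta)\Lambda\big)\ \text{ if }\beta>0,\qquad O\big(m\Lambda+LR^2/\varepsilon\big)\ \text{ if }\beta=0. \tag{13}$$

Every other cycle multiplies $\operatorname{vol}P$ by at most $e^{-N}$, by Proposition 1. It ends with $\Delta^+>\varepsilon/2$, so Lemma 4(ii) gives $\operatorname{vol}P^+\ge(1+2M/\varepsilon)^{-m}\operatorname{vol}Q$. As $P$ never grows, the sum of $N$ over these cycles is at most $m\ln(1+2M/\varepsilon)$.

Hence the algorithm stops, and (13) bounds the total number of cuts. Each cut uses one price vector and $O(\sqrt{1+B/L})$ calls. Substituting the values of $L$ proves (i) and (ii). □

Subproblems involving $\Theta$ can be avoided if the gradient of $\langle p,\Theta(\cdot)\rangle$ is $B'$-Lipschitz for all $p\in Q$. Apply CUT with zero price to the bifunction $\Phi(x,y)+\langle p,\Theta(y)-\Theta(x)\rangle$. This gives (6) again, so Theorem 1 holds with $B+B'$ in place of $B$, using evaluations of $G$, $\Theta$, $\nabla\langle p,\Theta\rangle$ and projections onto $X$.

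The next result needs no bound on the multipliers. It gives the conclusions of [11, Theorem 6] for the present method, together with a linear rate.

**Theorem 2** *In addition to the standing assumptions, assume that*

(i) *$\beta>0$,*

(ii) *(GES) has a solution $(x^*,p^*)$, as is the case under (CQ).*

*Run the algorithm with $L=8A+m\beta$, $r=2^{2^i}$ and $\varepsilon=2^{-2^i}$, successively for $i=0,1,2,\dots$ Let $(x_k,p_k)$ be the last output obtained within $k$ calls. Then, for an absolute constant $c>0$ and all sufficiently large $k$,*

$$\|x_k-x^*\|\le e^{-ck/\kappa}.$$

*For every cluster point $\bar p$ of $\{p_k\}$, the pair $(x^*,\bar p)$ solves (GES). Under (CQ), the sequence $\{p_k\}$ is bounded.*

**Proof.** By Lemma 3 and Theorem 1, run $i$ makes at most $c_1\kappa(2^i+b_2)$ calls, where $c_1$ is absolute and $b_2$ does not depend on $i$. For large $i$, runs $0,\dots,i+1$ together make at most $5c_1\kappa2^i$ calls. If run $i$ is the last one completed within $k$ calls, its tolerance $\varepsilon_k$ is therefore at most $2^{-k/(5c_1\kappa)}$. Once $r\ge\|p^*\|$, Lemma 1 gives $\|x_k-x^*\|^2\le2\varepsilon_k/\beta$. This proves the rate.

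Taking $q=0$ in (5), we have

$$\Phi(y,x_k)\le\langle p_k,\Theta(y)\rangle+\varepsilon_k\qquad\forall y\in X. \tag{14}$$

Under (CQ) there are $y\in X$ and $\alpha>0$ with $\langle p,\Theta(y)\rangle\le-\alpha\|p\|$ for all $p\in C^*$. Then (14) shows that $\{p_k\}$ is bounded.

For any cluster point $\bar p$, (14) gives $\Phi(y,x^*)\le\langle\bar p,\Theta(y)\rangle$ on $X$. Taking $y=x^*\in\Gamma$ yields $\langle\bar p,\Theta(x^*)\rangle=0$. For $y\in X$ and $y_t=x^*+t(y-x^*)$ with $0<t<1$, convexity gives

$$0=\Phi(y_t,y_t)\le(1-t)\Phi(y_t,x^*)+t\Phi(y_t,y)\le t\big[(1-t)\langle\bar p,\Theta(y)\rangle+\Phi(y_t,y)\big].$$

Dividing by $t$ and letting $t\to0$ shows that $(x^*,\bar p)$ solves (GES). □

## 5 Lower Bounds

Fix $m\ge2$, $A\ge\beta>0$ and $B\ge0$. Let $\mathcal P$ be the class of problems, in all dimensions $n$, that satisfy the standing assumptions and the following normalization:

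- $C=R^m_+$, (CQ) holds, and $\Theta$ is $1$-Lipschitz;
- $0\in X$, $\|x^*\|\le1$ and $\|\Theta(x^*)\|\le1$;
- some multiplier satisfies $\|p^*\|\le\beta$.

A method learns about $\Phi$, $X$ and $\Theta$ only through calls, and may use any strongly convex $K$ in (4). Let $\mathcal C(\delta)$ be the least number of calls with which a deterministic method finds $x^*$ to within distance $\delta$ on all of $\mathcal P$.

We begin with a form of the resisting oracle of Nemirovsky and Yudin [13]. Let $\Sigma$ be the unit simplex of $R^m$.

**Lemma 5** *Let $J\ge1$, $d=m-1$, $T=dJ$ and $\nu=16^{-J}/(2d)$. To any points $p^1,\dots,p^T\in\Sigma$ one can assign vectors $g^1,\dots,g^T\in[-2,2]^m$, with $g^t$ depending only on $p^1,\dots,p^t$, so that*

(i) *$\langle g^t,p^t\rangle\ge\max\{0,\langle g^j,p^t\rangle\}$ for all $j$ and $t$;*

(ii) *some $q\in\Sigma$ satisfies $\langle g^t,q\rangle\le-\nu$ for all $t$.*

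**Proof.** Identify a point of $\Sigma$ with its first $d$ coordinates. Put $\rho_k=4^{-k}/(4d)$, $\zeta^0=(1,\dots,1)/(2d)$ and $\zeta^{k+1}=\zeta^k-\rho_kb^k$, with sign vectors $b^k\in\{\pm1\}^d$ still to be chosen. All $\zeta^k$ lie in $[0,1/d]^d\subseteq\Sigma$. Define

$$h_k(p)=4^{-k}\big(\|p-\zeta^{k+1}\|_\infty-\rho_k/2\big),\qquad h=\max_{0\le k<J}h_k .$$

Split the points into $J$ consecutive groups of $d$, numbered from $0$. When a point $p$ of group $k$ arrives, choose, among the coordinates $i$ for which $b^k_i$ is not yet fixed, one that maximizes $|p_i-\zeta_i^k|$. Let $b_i^k$ be the sign of $p_i-\zeta_i^k$, with either sign at zero.

Then $|p_i-\zeta_i^{k+1}|=|p_i-\zeta_i^k|+\rho_k$, and this dominates the contribution of every coordinate whose sign is still free. So $e=\|p-\zeta^{k+1}\|_\infty\ge\rho_k$ is already determined, and $h_k(p)\ge4^{-k}e/2>0$. For $j>k$ we have $\|\zeta^{j+1}-\zeta^{k+1}\|_\infty\le\rho_k/3$, and hence

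$$h_j(p)\le4^{-k-1}(e+\rho_k/3)\le h_k(p).$$

Thus $h(p)>0$, and this value is attained by an affine piece of $h$ that is already known. Write that piece on $\Sigma$ as $\langle g^t,\cdot\rangle$. Its values at the vertices lie in $[-2,2]$. Since all pieces minorize $h$, (i) holds.

For $q=\zeta^J$ we have $h_k(q)\le4^{-k}\rho_k(1/3-1/2)\le-\nu$ for every $k<J$. This gives (ii). □

**Theorem 3** *For $0<\delta\le\min\{(10m)^{-6},(m+A/\beta)^{-1}\}$,*

$$\Omega\Big(\Big(m+\frac{\sqrt{A(A+B)}}\beta\Big)\ln\frac1\delta\Big)\ \le\ \mathcal C(\delta)\ \le\ O\Big(\kappa\ln\frac1\delta\Big).$$

*In particular, if $B=0$ then $\mathcal C(\delta)$ is of exact order $(m+A/\beta)\ln(1/\delta)$.*

**Proof.** For the upper bound, apply Theorem 1(i) with $z^0=0$, $r=\beta$ and $\varepsilon=\beta\delta^2/2$. By (11), $\Lambda=O(\ln(1/\delta))$. For the lower bound, it suffices to treat the two terms separately.

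*The term $m\ln(1/\delta)$.* Take $J$, $T$ and $\nu$ as in Lemma 5, and let $n=2T+3$ and $w^2=\nu/(2(T+1))$. Put $g^0=-\mathbf 1$ and $g^{T+1}=0$. For orthonormal vectors $e_0,\dots,e_{T+1}$, write

$$s_0=1,\qquad s_t(x)=\langle e_t,x\rangle/w\quad(1\le t\le T+1),\qquad s_{T+2}=0.$$

Consider the problem

$$X=\{x:1\ge s_1\ge\dots\ge s_{T+1}\ge0\},\qquad \Phi(x,y)=\langle x+e_0,y-x\rangle,$$

$$\Theta(x)=-\sum_{t=0}^{T+1}(s_t-s_{t+1})g^t-\langle e_0,x\rangle\mathbf 1 .$$

We rescale it into $\mathcal P$ at the end, by factors known in advance. The vector $e_0$ is fixed beforehand, so evaluations of $G$ reveal nothing. The other vectors are chosen while the method makes $T$ calls of the other two kinds.

At call $t$, let $p^t$ be the price normalized to lie in $\Sigma$, or any point of $\Sigma$ if there is no nonzero price. Obtain $g^t$ from Lemma 5. Choose $e_t$ orthogonal to $e_0,\dots,e_{t-1}$ and to the points $x^1,\dots,x^{t-1}$ returned or queried earlier. Answer the call for the truncated data $X_t$, $\Theta_t$, obtained by replacing $s_j$ with $0$ for all $j>t$ in the formulas above. Let $x^t$ be the point returned or queried. Finally, choose $e_{T+1}$ orthogonal to all earlier vectors and to the method's output.

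These answers are correct for the final problem. Indeed, $s_j(x^t)=0$ for $j>t$, so $\Theta(x^t)=\Theta_t(x^t)$, and $x^t\in X$ whenever $x^t\in X_t$. Furthermore $X\subseteq X_t$, and Lemma 5(i) gives

$$\langle p^t,\Theta(x)-\Theta_t(x)\rangle=\sum_{j>t}(s_j-s_{j+1})\langle g^t-g^j,p^t\rangle\ge0\qquad\forall x\in X.$$

Hence the solution of the truncated subproblem also solves (4), whatever $K$ is.

The equilibrium $x^*$ minimizes $\frac12\|x\|^2+\langle e_0,x\rangle$ over $\Gamma$. The point $w\sum_{t\ge1}e_t$ is feasible and has value $\nu/4$. On $\Gamma$, the inequality $\langle q,\Theta(x)\rangle\le0$ and Lemma 5(ii) give $\langle e_0,x\rangle\ge\nu(1-s_{T+1})\ge0$. It follows that

$$s_{T+1}(x^*)\ge\tfrac34,\qquad\|x^*\|\le1,\qquad\|\Theta(x^*)\|\le3\sqrt m .$$

The output, being orthogonal to $e_{T+1}$, is at distance at least $3w/4$ from $x^*$.

Condition (CQ) holds at large multiples of $e_0$. Stationarity in the direction $e_0$ gives $\sum_ip_i^*=1+\langle e_0,x^*\rangle\le2$. The mapping $\Theta$ is Lipschitz with constant $\tau=5\sqrt{m(T+1)}/w$. Now replace the data by

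$$\frac X{2\tau},\qquad \frac{\Theta(2\tau x)}{2\tau^2},\qquad \beta\Big\langle x+\frac{e_0}{2\tau},\,y-x\Big\rangle .$$

The new problem has the solution $(x^*/(2\tau),\beta p^*/2)$ and belongs to $\mathcal P$. Since $T+1\le mJ$ and $J^{3/2}\le2^J$, the error after $T$ calls is at least

$$\frac{3w}{8\tau}=\frac{3\nu}{80\sqrt m\,(T+1)^{3/2}}>\frac{32^{-J}}{54m^3}.$$

For $J=\lfloor\frac12\log_{32}(1/\delta)\rfloor\ge1$, this exceeds $\delta$. Hence $\mathcal C(\delta)>(m-1)J=\Omega(m\ln(1/\delta))$.

*The second term.* Put $a=A/\beta$ and $b=B/\beta$. If $a<5$ and $b<3$, the first term already dominates. Otherwise we use the following result of Podlipnova et al. [17, Theorem 2.4 and Corollary 2.5].

Consider the functions $f(u,v)$ that are $\beta$-strongly convex in $u$ and $\beta$-strongly concave in $v$, with a saddle point of norm $1$. Suppose that each partial gradient is $k_1\beta$-Lipschitz in its own variable and $k_2\beta$-Lipschitz in the other, with $\max\{k_1,k_2\}\ge4$. Then finding the saddle point to within $\delta\le1/2$, in all dimensions, requires

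$$\Omega\Big(\sqrt{2k_1+k_1k_2+k_2^2}\ \ln(1/\delta)\Big)$$

gradient evaluations.

Take $k_1=b+1$ and $k_2=a-1$, so that the radicand is at least $a(a+b)/2$. Let $\tilde f=f-\frac\beta2\|u\|^2+\frac\beta2\|v\|^2$. For $x=(u,v)$ and $y=(u',v')$, put

$$\Phi(x,y)=\tilde f(u',v)-\tilde f(u,v')+\beta\langle x,y-x\rangle,\qquad X=R^n,\qquad\Theta\equiv-\mathbf 1/\sqrt m .$$

This problem belongs to $\mathcal P$, and its equilibrium is the saddle point of $f$. An evaluation of $G$ is simulated by two gradients of $f$, and the other calls reveal nothing. The second term follows. □

With $a$ and $b$ as above, $\kappa^2=(m+a)^2+ab+mb$. The two bounds of Theorem 3 therefore have the same order when $b=O(m+a)$ or $m=O(a)$. In all cases $mb\le\frac12\sqrt b\,(m^2+ab)$, so their ratio is $O(1+b^{1/4})$.
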